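\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{The least periodicity of a universal complex neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Bovdi and P\'al showed that one complex neuron with Aizenberg's periodic activation function computes every $q$-valued function on a finite set, once its periodicity is large enough. Their proof gives no bound. We determine how large the periodicity has to be on the $N=k^n$ inputs of $k$-valued logic, for fixed $k$ and uniformly in $q\geq2$. The answer is $q^{\Theta(N/n)}$. If the weight vector is fixed in advance, as in the theorem of Bovdi and P\'al, the answer is $q^{(1/2+o(1))N}$. Both results rest on a Diophantine estimate of optimal order for exponentially many functions of $n$ variables, which remains valid for coefficients of bounded size.
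\end{abstract}
\maketitle

\section{Introduction}

A multi-valued neuron applies an affine form to a vector of roots of unity and reports the sector of the complex plane in which the value lies. Such a neuron computes very few functions. I.~N.~Aizenberg \cite{A09} therefore proposed to repeat the labels of the sectors $\ell$ times around the origin, and asked whether every function becomes computable when $\ell$ grows. The Boolean case goes back to \cite{A91}, and Bovdi and P\'al \cite{BP} answered the question positively in general. The periodicity $\ell$ is the resource which the neuron consumes: its logarithm is essentially the number of digits to which an argument must be measured. The proof in \cite{BP} uses weak convergence of measures and does not say how large $\ell$ must be. In this paper we solve this quantitative problem, which is the analogue for one neuron of Shannon's problem \cite{Sh} on the size of circuits.

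\begin{defn} Fix an integer $k\geq2$, and let $\mu_k\subset\C$ be the group of $k$-th roots of unity. For $n\geq1$ set
$$X=\mu_k^n,\qquad N=|X|=k^n,$$
and write $\langle w,x\rangle=\sum_iw_ix_i$. For integers $q\geq2$ and $\ell\geq1$ the activation function $\Phi_{q,\ell}$ takes the value $j\bmod q$ on the open sector
$$\frac{2\pi j}{q\ell}<\arg z<\frac{2\pi(j+1)}{q\ell}\qquad(0\leq j<q\ell),$$
and it is undefined elsewhere. A pair $(w,b)\in\C^n\times\C$ realises $f:X\to\Z/q\Z$ with periodicity $\ell$ if $\Phi_{q,\ell}(b+\langle w,x\rangle)$ is defined and equals $f(x)$ for every $x\in X$.
\end{defn}

\begin{thm}\label{thm:free} There is a constant $C$, depending only on $k$, such that the following hold for every $q\geq2$.
\begin{enumerate}
\item[(i)] If $\ell\geq q^{CN/n}$, then every $f:X\to\Z/q\Z$ is realised with periodicity $\ell$.
\item[(ii)] If $\varepsilon>0$ and $n\geq n_0(k,\varepsilon)$, then the proportion of functions which are realised with some periodicity $\ell\leq q^{(1/2-\varepsilon)N/n}$ is at most $q^{-\varepsilon N}$.
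\end{enumerate}
\end{thm}

In particular the least periodicity with which one neuron computes all Boolean functions of $n$ variables is $2^{\Theta(2^n/n)}$. In the theorem of Bovdi and P\'al one weight vector serves all functions and all large $\ell$. For this stronger form of universality we find the exact exponent.

\begin{defn} A vector $w\in\C^n$ is $\ell$-universal if for every $f:X\to\Z/q\Z$ there is a $b\in\C$ such that $(w,b)$ realises $f$ with periodicity $\ell$. Let $\ell_0(n,q)$ be the least positive integer such that some $w$ is $\ell$-universal for all $\ell\geq\ell_0(n,q)$.
\end{defn}

\begin{thm}\label{thm:fixed} For every $\varepsilon>0$, every $n\geq n_0(k,\varepsilon)$ and every $q\geq2$ we have
$$\frac{q^{N/2}}{qN}\leq\ell_0(n,q)\leq q^{(1/2+\varepsilon)N}.$$
\end{thm}

Thus the two real coordinates of the threshold $b$ store an arbitrary table of values with asymptotically no redundancy. The method applies to real networks, too.

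\begin{thm}\label{thm:sine} There is an absolute constant $C$ such that for all $n\geq1$, $q\geq2$, $\ell\geq q^{C2^n/n}$ and $f:\{-1,1\}^n\to[-1,1]$ there are $w\in\R^n$ and $b\in\R$ with
$$\big|\sin\big(\ell\sin(b+\langle w,x\rangle)\big)-f(x)\big|<\frac1q\qquad(\forall x\in\{-1,1\}^n).$$
The $n+2$ parameters $\ell,b,w_i$ can be taken to be dyadic rationals with $O(2^nn^{-1}\log q)$ binary digits each.
\end{thm}

The total of $O(2^n\log q)$ digits is optimal by counting. The upper bounds in all three theorems are deduced from the following estimate.

\begin{defn} A complex power series $\Psi(z)=\sum_j\gamma_jz^j$ is tame if $e^{-j^2}\leq|\gamma_j|\leq1$ for every $j\geq1$. Examples are $\log(1+z)$, $(1+z)^{-1}$ and $\sin(\pi/4+z)$. For $K\geq2$ set
$$\HH(K)=\Big\{h\in\Z^X\ \Big|\ \sum_xh_x^2\leq K^2N,\ \ \max_x|h_x|\leq Kn^3\Big\}.$$
This set contains every integer vector with entries in $[-K,K]$, and it has $K^{O(N)}$ elements.
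\end{defn}

\begin{thm}\label{thm:dio} There are $C$ and $n_0$, depending only on $k$, with the following property. Let $n\geq n_0$ and $K\geq2$, and let $\Psi_1,\Psi_2$ be tame. Then there is a $w\in\R^n$ with $\sum_i|w_i|\leq1/4$ such that
\begin{equation}\label{eq:dio}
\Big|\sum_{x\in X}h_x\,\Psi_i'(\langle w,x\rangle)\,(1,x)\Big|\geq K^{-CN/n}
\end{equation}
for $i=1,2$ and every nonzero $h\in\HH(K)$. Here $(1,x)\in\C^{n+1}$.
\end{thm}

By the pigeonhole principle the order $N/n$ of the exponent is best possible.

\begin{rem} Inequalities like \eqref{eq:dio} belong to Diophantine approximation on manifolds; see Kleinbock--Margulis \cite{KM}, and \cite{ABRS}, \cite{BBB} for systems of linear forms. In those works the dimension is fixed and $K\to\infty$. For Boolean functions we need the opposite regime, where $K$ is bounded and $N\to\infty$. Small universal real networks were built from Kronecker's theorem by Yarotsky \cite{Ya}, without bounds on the parameters. Cheng, Wang and Wang \cite{CWW} attain optimal bit complexity on H\"older classes with a piecewise constant activation function designed for table lookup. In our results the activation functions are prescribed. We do not determine the best constant in Theorem~\ref{thm:free}(i); the one given by the proof is very large.
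\end{rem}

The left side of \eqref{eq:dio} is the length of a gradient. A union bound over $h$ would prove the theorem if every one of these gradients were small only near a set of codimension proportional to $n$. This is false: if $k=2$ and $h$ is odd in $x_1$ and in $x_2$, then the gradient vanishes on $w_1=w_2=0$. We make a Kronecker substitution in which the monomials collide in groups of about $n^{1.1}$, and arrange that the exponents in most groups are nearly orthogonal after centring. Then every large set of vectors $h$ has two elements whose difference gives a third derivative of large rank. This allows us to remove all $h$ in a bounded number of rounds. To pass from rank to measure we use Weyl differencing and a real version of an argument of Lampert \cite[Section~2]{La} over finite fields, which builds on an observation of Moshkovitz and Zhu.

Theorems~\ref{thm:free} and \ref{thm:sine} follow by linearisation and a transference argument of Khintchine's type. Linearisation in $b$ would lose a factor of two in the exponent of Theorem~\ref{thm:fixed}. Instead we show that a small disc of thresholds covers almost all of the relevant torus, and we use the weights to translate several such sets at random. Covering by random translates is a classical device; see \cite{Ro}.

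\begin{cont} Sections~2 and 3 contain the analytic and the combinatorial preparations. We prove Theorem~\ref{thm:dio} in Section~4, Theorems~\ref{thm:free} and \ref{thm:sine} in Section~5, and Theorem~\ref{thm:fixed} in Section~6.
\end{cont}

\section{Sublevel sets and trilinear forms}

\begin{notn} Unless we say otherwise, the positive constants $c,C,C_i$ and all implied constants depend only on $k$, and $n$ is large in terms of $k$. Unnumbered constants may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or a tensor, $\nabla^jF$ for the tensor of $j$-th partial derivatives, and $\BB(u,r)$ for a closed ball. The singular values of a matrix are $\sigma_1\geq\sigma_2\geq\cdots$. For a symmetric trilinear form $T$ on $\R^p$ let $T(a)$ be the symmetric matrix of $T(a,\cdot,\cdot)$.

We use two inequalities for real polynomials $P$ of degree at most $D$ on $\R^p$. If $\mathcal K$ is a convex body and $E\subseteq\mathcal K$ has relative measure $\theta>0$, then by Brudnyi--Ganzburg \cite{BG}
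\begin{equation}\label{eq:remez}
\sup_{\mathcal K}|P|\leq(4p/\theta)^D\sup_E|P|.
\end{equation}
On a ball of radius $r$ we have $\sup|\nabla P|\leq D^2r^{-1}\sup|P|$ by Kellogg \cite{Ke}.
\end{notn}

\begin{lemma}\label{lem:crude} Let $D\geq1$ and $r\leq1$. Let $F$ be a smooth real function on $\BB(u,r)\subset\R^p$ with $|\nabla^{D+1}F|\leq1$. Suppose that some partial derivative of $F$ of order between $0$ and $D$ has absolute value at least $\eta$ at $u$. Then the relative measure of $\{|F|\leq r^{D+1}\}$ in the ball is at most $4pD^2(2r/\eta)^{1/D}$.
\end{lemma}

\begin{proof} Let $\theta$ be this measure, and let $P$ be the Taylor polynomial of degree $D$ at $u$. We have $|P|\leq2r^{D+1}$ on the set in question. The two inequalities above give $\eta\leq(D^2/r)^D(4p/\theta)^D\cdot2r^{D+1}$.
\end{proof}

\begin{defn} A symmetric trilinear form $T$ on $\R^p$ is $(\rho,\eta)$-spread if every subspace of codimension less than $\rho$ contains a unit vector $a$ with $\sigma_\rho(T(a))\geq\eta$. If $T$ is $(\rho,2\eta)$-spread and $|T'-T|\leq\eta$, then $T'$ is $(\rho,\eta)$-spread.
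\end{defn}

\begin{lemma}\label{lem:ball} Let $p\geq2$, $r\leq1/2$ and $\eta\leq1$. Let $F$ be a smooth real function on $\BB=\BB(u,r)\subset\R^p$ such that $|\nabla^4F|\leq1$ and $T=\nabla^3F(u)$ is $(\rho,\eta)$-spread. Then the relative measure $\theta$ of $E=\{|\nabla F|\leq r^3\}$ in $\BB$ satisfies
$$\theta^4\leq p^{Cp}\big(r^{1/2}/\eta\big)^\rho.$$
\end{lemma}

\begin{proof} By the Cauchy--Schwarz inequality the triples $(v,a,b)$ for which $v$, $v+a$, $v+b$ and $v+a+b$ lie in $E$ have measure at least $2^{-p}\theta^4\operatorname{vol}(\BB)^3$. For such a triple the second difference of $\nabla F$ is an average of $\nabla^3F(a,b,\cdot)$ over a parallelogram in $\BB$. Hence $|T(a)b|\leq4r^3+r|a||b|\leq8r^3$. Set $\epsilon=2r$, and let $I$ be the probability that $|T(a)b|\leq\epsilon$ for independent uniform points $a,b$ of the unit ball. After rescaling we get $\theta^4\leq8^pI$.

Let $Z_b$ be the convex body $\{a\mid |a|\leq1,\ |T(b)a|\leq\epsilon\}$, and let $g(b)$ be its relative measure in the unit ball. That ball has volume at least $(2/\sqrt p)^p$, so
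\begin{equation}\label{eq:slab}
g(b)\,\sigma_1(T(b))\cdots\sigma_\rho(T(b))\leq p^{p/2}\epsilon^\rho.
\end{equation}
The mean of $g$ is $I$. As $T(a)b=T(b)a$, the pairs with $a\in Z_b$ and $g(a)<I/4$ have probability at most $I/4$. Subtracting twice this probability from $I$, we find a $b$ such that $g(b)\geq I/2$, and $g\geq I/4$ on at least half of $Z_b$.

If $\sigma_\rho(T(b))\geq\epsilon^{1/2}$, then \eqref{eq:slab} gives $I\leq2p^{p/2}\epsilon^{\rho/2}$ and we are done. Otherwise $T(b)$ has operator norm at most $\epsilon^{1/2}$ on a subspace of codimension $\rho-1$. Since $T$ is spread, there is then an $a_1\in Z_b$ of length $\epsilon^{1/2}$ with $\sigma_\rho(T(a_1))\geq\epsilon^{1/2}\eta$. In an orthonormal eigenbasis of $T(a_1)$ some $\rho\times\rho$ minor $P(a)$ of $T(a)$ satisfies $|P(a_1)|\geq(\epsilon^{1/2}\eta)^\rho$. By \eqref{eq:slab} we have $|P|\leq4p^{p/2}\epsilon^\rho/I$ on half of $Z_b$. So \eqref{eq:remez} yields
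$$(\epsilon^{1/2}\eta)^\rho\leq(8p)^\rho\cdot4p^{p/2}\epsilon^\rho/I,$$
which is the required bound on $I$.
\end{proof}

\section{Digit vectors and sums of cubes}

\begin{notn}\label{not:digits} Let $d_0$ and $d$ be the least integers such that
$$B=k^{d_0}\geq n^2,\qquad m=k^d\geq n^{1.1}.$$
Set $\nu=n-d_0-d$, $\nu'=\lfloor\nu/2\rfloor$ and $M=k^\nu$, so that $N=BmM$. Let $\YY=\{0,\ldots,k-1\}^d$. For $z\in\Z^\nu$ write $[z]=\sum_iz_ik^{i-1}$. Given $\xi\in\{1,\ldots,M\}^d$, an integer $\omega$ and $y\in\YY$, define the digit vector $z_\omega(y)\in\{0,\ldots,k-1\}^\nu$ by
$$[z_\omega(y)]\equiv\omega-\langle\xi,y\rangle\pmod M.$$
Let $v_y\in\R^{\nu'}$ be obtained from the $\nu'$ most significant digits by subtracting $(k-1)/2$ from each and dividing by $(\nu'(k^2-1)/12)^{1/2}$. Its coordinates are $O(n^{-1/2})$. Set $G_{yy'}=\langle v_y,v_{y'}\rangle$, and let $\Gamma$ be the matrix with zero diagonal and
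$$\Gamma_{yy'}=G_{yy'}^2-\sum_iv_{y,i}^2v_{y',i}^2\qquad(y\neq y').$$
We call $\omega$ good if every entry of $G$ differs from that of the identity matrix by at most $n^{-0.45}$, and $\Gamma$ has operator norm at most $n^{0.09}$. Otherwise $\omega$ is bad. This depends only on $\omega\bmod M$. For good $\omega$ we have
\begin{equation}\label{eq:frame}
\sum_{y,y'\in S}G_{yy'}^2\leq2n^{0.09}|S|+\frac{C|S|^2}{n}\qquad(\forall S\subseteq\YY).
\end{equation}
\end{notn}

\begin{lemma}\label{lem:xi} There is a $\xi$ such that the numbers $\langle\xi,y\rangle$, $y\in\YY$, are distinct modulo $M$, and the proportion of bad residues is at most $n^{-1.05}$.
\end{lemma}

\begin{proof} Choose $\xi$ and $\omega\bmod M$ uniformly and independently. Let $y_1,\ldots,y_j\in\YY$ be affinely independent over $\mathbb Q$, where $j\leq4$. The matrix with rows $(1,-y_i)$ has a nonzero $j\times j$ minor $D$ with $|D|\leq24k^4$. The vector $(\omega-\langle\xi,y_i\rangle)_i$ is uniform on a subgroup of $(\Z/M\Z)^j$ which contains all multiples of $D$. For large $n$ the number $\gcd(D,M)$ divides $k^{\nu-\nu'}$, so the subgroup contains all multiples of $k^{\nu-\nu'}$. Therefore the coordinates of $v_{y_1},\ldots,v_{y_j}$ are independent, with mean $0$ and variance $1/\nu'$.

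By Hoeffding's inequality the condition on $G$ fails with probability at most $2m^2\exp(-cn^{0.1})$. Next consider
$$\tr\Gamma^4=\sum_{y_1,\ldots,y_4}\Gamma_{y_1y_2}\Gamma_{y_2y_3}\Gamma_{y_3y_4}\Gamma_{y_4y_1}.$$
For $y\neq y'$ we have $\EE G_{yy'}^8=O(n^{-4})$, and hence $\EE\Gamma_{yy'}^4=O(n^{-4})$. An affine plane contains at most $k^2$ points of $\YY$. So there are $O(m^3)$ affinely dependent quadruples, and by H\"older's inequality they contribute $O(m^3n^{-4})$ to the mean. For the other quadruples write $\Gamma_{yy'}=2\langle V_y,V_{y'}\rangle$, where $V_y=(v_{y,i}v_{y,i'})_{i<i'}$. The matrix $\EE V_yV_y^{\mathsf T}$ is $(\nu')^{-2}$ times the identity, so each of them contributes $16\binom{\nu'}{2}(\nu')^{-8}=O(n^{-6})$. Thus $\EE\tr\Gamma^4=O(n^{-0.7})$, and $\omega$ is bad with probability $O(n^{-0.7-0.36})=O(n^{-1.06})$.

By Markov's inequality the second assertion holds for all but a proportion $O(n^{-0.01})$ of the vectors $\xi$. The first fails for a proportion at most $km^2/M$.
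\end{proof}

From now on we fix such a $\xi$.

\begin{lemma}\label{lem:cubes} There are constants $c_1,C_1$ with the following property. Let $\omega$ be good, let $1\leq\rho\leq c_1n$, and set $s=\lceil C_1\rho n^{0.09}\rceil$. Let $c\in\R^\YY$ have norm at most $1$, and norm at least $1/6$ after the removal of any $s$ coordinates. Set $T=\sum_yc_yv_y^{\otimes3}$. Then every subspace $U\subseteq\R^{\nu'}$ of codimension at most $\rho$ contains a unit vector $a$ such that the restriction of $T(a,\cdot,\cdot)$ to $U\times U$ has $\sigma_\rho\geq n^{-2}$.
\end{lemma}

\begin{proof} The Gram matrix $(G_{yy'}^3)$ of the tensors $v_y^{\otimes3}$ differs from the identity by $O(n^{-0.45}+mn^{-1.35})=o(1)$ in operator norm. In particular $|T|^2\leq2$. For an orthonormal basis $(e_i)$ of $\R^{\nu'}$ the positive semidefinite matrix $\Sigma=\sum_iT(e_i)^2$ has trace $|T|^2$, and it does not depend on the basis. Set $\kappa=1/5000$ and $\lambda=48/\kappa^2$. Let $V$ consist of the vectors of $U$ orthogonal to the top $\lambda\rho$ eigenvectors of $\Sigma$. Let $\Pi$ be the orthogonal projection onto $V$. Then $\Pi'=1-\Pi$ has rank at most $2\lambda\rho$, and $\Pi\Sigma\Pi$ has operator norm at most $2/(\lambda\rho)$.

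We first show that $|\Pi^{\otimes3}T|^2\geq\kappa$. Set $\delta=10^{-6}$ and $S=\{y\mid|\Pi'v_y|^2>\delta\}$. By the Cauchy--Schwarz inequality and \eqref{eq:frame},
$$\delta^2|S|^2\leq\Big(\tr\Big(\Pi'\sum_{y\in S}v_yv_y^{\mathsf T}\Big)\Big)^2\leq2\lambda\rho\Big(2n^{0.09}|S|+\frac{C|S|^2}n\Big).$$
Hence $|S|\leq s$ if $c_1$ is small and $C_1$ is large. Let $T'=\sum_{y\notin S}c_yv_y^{\otimes3}$. Then $|T'|^2\leq2$ and $\langle T,T'\rangle\geq1/36-o(1)\geq1/37$. Moreover
$$|(\Pi'\otimes1\otimes1)T'|^2=\sum_{y,y'\notin S}c_yc_{y'}\langle\Pi'v_y,\Pi'v_{y'}\rangle G_{yy'}^2.$$
The diagonal terms give at most $\delta+o(1)$. The Gram matrix of the $\Pi'v_y$ lies between $0$ and $G$, so its Euclidean norm is at most $|G|=O(n^{0.65})$. Hence the other terms give $O(n^{0.65-0.9})$. By symmetry $|T'-\Pi^{\otimes3}T'|^2\leq3\cdot2\delta$, and therefore
$$\sqrt2\,|\Pi^{\otimes3}T|\geq\langle T,\Pi^{\otimes3}T'\rangle\geq\frac1{37}-\sqrt{12\delta}\geq\frac1{50},$$
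as claimed.

Now let $(e_i)$ be an orthonormal basis of $V$, and set $T_i=\Pi T(e_i)\Pi$. Then $\sum_iT_i^2\leq\Pi\Sigma\Pi$. Let $a=\sum_i\pm e_i$ with independent uniform signs, and set $T_a=\Pi T(a)\Pi$. Expanding the traces and using $\tr(T_iT_jT_iT_j)\leq\tr(T_i^2T_j^2)$ we get
$$\EE\tr T_a^2\geq\kappa,\qquad\EE\tr T_a^4\leq3\tr\Big(\Big(\sum_iT_i^2\Big)^2\Big)\leq\frac{12}{\lambda\rho}=\frac{\kappa^2}{4\rho}.$$
Since $\tr T_a^2\leq(\rho\tr T_a^4)^{1/2}+n\sigma_\rho(T_a)^2$, some choice of signs gives $\sigma_\rho(T_a)^2\geq\kappa/(2n)$. As $|a|^2\leq n$ and $V\subseteq U$, the vector $a/|a|$ has the required property.
\end{proof}

\section{The Diophantine estimate and a Kronecker substitution}

\begin{notn} Set $A=Nn^{-1}\log K$ and $H=\lceil2^{201}Kn^3\rceil$. For $-1\leq i\leq200$ let
$$\HH_i=\Big\{h\in\HH(2^{200-i}K)\ \Big|\ \sum_xh_x=0\Big\}.$$
Then $\HH_{i+1}-\HH_{i+1}\subseteq\HH_i$, and the entries of all these vectors are at most $H$ in absolute value. Set $J=(k-1)d_0$ and $R=(J+1)(2H+1)^B$.
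\end{notn}

\begin{lemma}\label{lem:block} There is an $a\in\{1,\ldots,R\}^{d_0}$ such that for every nonzero $g:\mu_k^{d_0}\to\Z\cap[-H,H]$ we have $\sum_xg(x)\langle a,x\rangle^j\neq0$ for some $0\leq j\leq J$.
\end{lemma}

\begin{proof} By Fourier inversion $\sum_xg(x)x^\alpha\neq0$ for some $\alpha\in\{0,\ldots,k-1\}^{d_0}$. For $j=\sum_i\alpha_i$ the sum in the statement is thus a nonzero polynomial in $a$ of degree at most $J$. By the Schwartz--Zippel lemma it vanishes on a proportion at most $J/R$ of the grid. There are fewer than $(2H+1)^B$ functions $g$.
\end{proof}

\begin{notn} Fix such an $a$, and let $\Psi=\sum\gamma_jz^j$ be tame. Write $x\in X$ as $(x',x'')$ with $x'\in\mu_k^{d_0}$. An index is a pair $(j,\alpha)$, where $j\geq0$ and $\alpha=(y,z)\in\Z_{\geq0}^d\times\Z_{\geq0}^\nu$. Let $|\alpha|_1$ be the sum of the entries of $\alpha$. The index is reduced if $j\leq J$ and these entries are less than $k$. For $h\in\HH_{-1}$ set
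$$S_h(j,\alpha)=\sum_{x\in X}h_x\langle a,x'\rangle^j(x'')^\alpha,\qquad
c_h(j,\alpha)=\gamma_{j+|\alpha|_1}\frac{(j+|\alpha|_1)!}{j!\,\alpha!}S_h(j,\alpha).$$
Note that $S_h(0,0)=0$, and that $S_h(j,\alpha)$ depends only on $j$ and $\alpha\bmod k$. If $h\neq0$, then $c_h$ is nonzero at some reduced index, by Lemma~\ref{lem:block} and Fourier inversion in $x''$.

Set $\Delta=C_2B(\log n)^2\log K$, where $C_2$ is large. For a reduced index $S_h(j,\alpha)$ is an algebraic integer of degree at most $k$, all of whose conjugates have absolute value at most $NH(d_0R)^J$. If it is nonzero, its norm is at least $1$ in absolute value. Also $j+|\alpha|_1\leq kn$ and $B\geq n^2$. Consequently
\begin{equation}\label{eq:size}
e^{-\Delta}\leq|c_h(j,\alpha)|\leq e^\Delta\quad\text{if $(j,\alpha)$ is reduced and $c_h(j,\alpha)\neq0$.}
\end{equation}

Set $W=kdM$ and $\Omega=(J+1)W$. The weight of the index $(j,y,z)$ is $jW+\langle\xi,y\rangle+[z]$. For a reduced index $\langle\xi,y\rangle+[z]<W$, so its weight is less than $\Omega$. Given $0\leq\omega<\Omega$ and $y\in\YY$, there is at most one reduced index $(j,y,z)$ of weight $\omega$, and it has $z=z_\omega(y)$. Let $c^{h,\omega}\in\C^\YY$ be the vector whose $y$-th entry is the value of $c_h$ at this index, or zero if there is no such index. It is additive in $h$. The level of $h\neq0$ is the least $\omega$ with $c^{h,\omega}\neq0$. It is positive, and we call the corresponding vector $c^{h,\omega}$ the leading vector of $h$.

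Finally set $\tau=e^{-24\Delta}$ and $\eta=\tau^\Omega$. Since $N=BmM$, we have
\begin{equation}\label{eq:budget}
\Delta\Omega=O\big(Nm^{-1}(\log n)^4\log K\big),\qquad\log(1/\eta)\leq An^{-0.09}.
\end{equation}
For $u=(u_0,\ldots,u_\nu)$ define
$$w(u)=e^{u_0}\big(\tau^Wa;\ \tau^{\xi_1},\ldots,\tau^{\xi_d};\ e^{u_1}\tau,e^{u_2}\tau^k,\ldots,e^{u_\nu}\tau^{k^{\nu-1}}\big)$$
and $F_h(u)=\sum_xh_x\Psi(\langle w(u),x\rangle)$. The map $w(u)$ does not depend on $\Psi$.
\end{notn}

\begin{lemma}\label{lem:leading} Let $h\in\HH_{-1}$ be nonzero, with level $\omega$ and leading vector $c$. There are integers $1\leq e_y\leq kn$ such that the function
$$P(u)=\sum_{y\in\YY}c_y\exp\Big(e_yu_0+\sum_{i=1}^\nu z_\omega(y)_iu_i\Big)$$
satisfies
$$|\nabla^j(\tau^{-\omega}F_h-P)|\leq e^{-10\Delta},\qquad|\nabla^jF_h|\leq1$$
on $\BB(0,1/2)\subset\R^{\nu+1}$ for all $j\leq n$. Moreover some partial derivative of $\partial_0^3F_h$ of order at most $D=(k-1)\lfloor\log_2m\rfloor$ has absolute value at least $2\eta$ at $0$.
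\end{lemma}

\begin{proof} Expand $F_h$ on the complex polydisc $|u_i|\leq1$. The index $(j,\alpha)$, where $\alpha=(y,z)$, contributes
$$c_h(j,\alpha)\,\tau^{jW+\langle\xi,y\rangle+[z]}\exp\Big((j+|\alpha|_1)u_0+\sum_iz_iu_i\Big).$$
The reduced indices of weight $\omega$ give $\tau^\omega P$. We claim that the weight of every other index with a nonzero coefficient exceeds $\omega$ by at least
$$\max\{1,\ (j-J)^++(|\alpha|_1-kn)^+\}.$$
For $j>J$ the weight is at least $\Omega+(j-J-1)+|\alpha|_1$, which suffices. For $j\leq J$, reducing $\alpha$ modulo $k$ gives a reduced index with a nonzero coefficient, and hence of weight at least $\omega$. This reduction lowers the weight at least as much as it lowers $|\alpha|_1$, and the claim follows.

Apart from the powers of $\tau$, the terms with given $j$ and $|\alpha|_1=l$ have total absolute value at most $NH(15nR)^j(15n)^l$. Hence on the polydisc
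\begin{align*}
|\tau^{-\omega}F_h-P|&\leq\tau^{1/2}NH\sum_{j\geq0}(15nR)^j\tau^{(j-J)^+/2}\sum_{l\geq0}(15n)^l\tau^{(l-kn)^+/2}\\
&\leq9\tau^{1/2}NH(15nR)^J(15n)^{kn}\leq e^{-11\Delta}.
\end{align*}
By \eqref{eq:size} and $\omega\geq1$ we also have $|F_h|\leq e^{-11\Delta}$ there. Cauchy's estimates lose only a factor $n^{O(n)}\leq e^\Delta$, which proves the first assertion.

The vectors $z_\omega(y)$ with $c_y\neq0$ are distinct by Lemma~\ref{lem:xi}. If there are at least two of them, choose a coordinate in which they do not all agree, and a least frequent value occurring there. A product of $k-1$ factors $z_i-l$, with $0\leq l<k$, is nonzero on exactly those vectors which have this value. Repeating this halving we get a product $Q$ of at most $D$ such factors which is nonzero at exactly one of the vectors. Then $|Q(\partial_1,\ldots,\partial_\nu)\partial_0^3P(0)|\geq e^{-\Delta}$. The absolute values of the coefficients of $Q$ add up to at most $k^D$. So some derivative of $\partial_0^3F_h$ of order at most $D$ has absolute value at least $\tau^\omega(k^{-D}e^{-\Delta}-e^{-10\Delta})\geq2\eta$ at $0$.
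\end{proof}

\begin{defn} We call $h\in\HH_{-1}$ $\rho$-regular if the real part or the imaginary part of $\nabla^3F_h(0)$ is $(\rho,2\eta)$-spread.
\end{defn}

The next lemma is the heart of the proof. It bounds the sets with no regular differences, rather than the number of irregular vectors.

\begin{lemma}\label{lem:count} Let $1\leq\rho\leq c_1n$. Let $\GG\subseteq\HH_0$ be such that no difference of two distinct elements of $\GG$ is $\rho$-regular. Then $\log|\GG|\leq A\rho n^{-1/200}$.
\end{lemma}

\begin{proof} Let $s$ be as in Lemma~\ref{lem:cubes}. Call $c\in\C^\YY$ compressible if it is within $|c|/4$ of a vector with at most $2s$ nonzero entries. We first show that a nonzero $h\in\HH_{-1}$ is $\rho$-regular if its level $\omega$ is good and its leading vector $c$ is not compressible.

Since $\sqrt2/6<1/4$, the real or the imaginary part of $c/|c|$ satisfies the hypothesis of Lemma~\ref{lem:cubes}. Identify $\R^{\nu'}$ with the span of the last $\nu'$ coordinates of $\R^{\nu+1}$, and let $Z\subset\R^{\nu'}$ be the hyperplane where these coordinates add up to zero. On $Z$ the form $\nabla^3P(0)$ equals $\sum_yc_yv_y^{\otimes3}$ times a factor which is at least $1$. If $U\subseteq\R^{\nu+1}$ has codimension less than $\rho$, then $U\cap Z$ has codimension at most $\rho$ in $\R^{\nu'}$. So the real or the imaginary part of $\nabla^3P(0)$ is $(\rho,n^{-2}e^{-\Delta})$-spread. As $\tau^\omega(n^{-2}e^{-\Delta}-e^{-10\Delta})\geq2\eta$, Lemma~\ref{lem:leading} shows that $h$ is $\rho$-regular.

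An element $h\in\GG$ is determined by the sequence $(c^{h,\omega})_{0\leq\omega<\Omega}$. Fix the terms before the $\omega$-th, and let $\mathcal C\subset\C^\YY$ be the set of possible values of the next term. The difference of two distinct points of $\mathcal C$ is the leading vector of an element of $\GG-\GG$ of level $\omega$. By \eqref{eq:size} the set $\mathcal C$ is $e^{-\Delta}$-separated and has diameter at most $\sqrt m\,e^\Delta$. Hence $\log|\mathcal C|=O(m\Delta)$.

If $\omega$ is good, then all these differences are compressible. Consider a subset of $\mathcal C$ of diameter $\delta$, translated so that it contains $0$. Each of its points is within $\delta/4$ of a vector of norm at most $\delta$ with at most $2s$ nonzero entries. These vectors have a $\delta/20$-net of size at most $m^{2s}41^{4s}$. So the subset splits into that many pieces of diameter at most $0.6\delta$. After $O(\Delta)$ such steps the pieces are single points, and thus $\log|\mathcal C|=O(s\Delta\log n)$.

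As $M$ divides $\Omega$, at most $n^{-1.05}\Omega$ of the $\omega$ are bad. By \eqref{eq:budget} we get
$$\log|\GG|=O\big(\Delta\Omega(mn^{-1.05}+s\log n)\big)=O\big(A\rho n^{-0.01}(\log n)^5\big),$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dio}] We choose $u$ by a sequence of union bounds. We describe them for one series $\Psi$. Each excludes less than a third of a ball, so the same choices can be made for $\Psi_1$ and $\Psi_2$ simultaneously. Note that $\nabla F_h$ and $\nabla^3F_h$ are $1$-Lipschitz on $\BB(0,1/2)$ by Lemma~\ref{lem:leading}.

\emph{Step 1: bounding the third derivatives from below.} Set $r=\exp(-An^{-1/400})$. Then $4r<\eta$ by \eqref{eq:budget}. Let $\GG$ be the set of $h\in\HH_0$ with $|\nabla^3F_h(0)|\leq2r$. No difference of its elements is $1$-regular, so $\log|\GG|\leq An^{-1/200}$ by Lemma~\ref{lem:count}. For nonzero $h\in\GG$ we apply Lemma~\ref{lem:crude} to the real or the imaginary part of $\partial_0^3F_h$, using Lemma~\ref{lem:leading}. The relative measure of $\{|\partial_0^3F_h|\leq r^{D+1}\}$ in $\BB(0,r)$ is at most
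$$4nD^2(2r/\eta)^{1/D}\leq\exp\big(-cAn^{-1/400}/\log n\big)<\frac1{3|\GG|}.$$
For $h\notin\GG$ we have $|\nabla^3F_h|>r$ on the whole ball. So there is a $u^{(0)}\in\BB(0,r)$ such that
\begin{equation}\label{eq:third}
|\nabla^3F_h(u^{(0)})|\geq r^{D+1}\geq e^{-A}\qquad(\forall h\in\HH_0\setminus\{0\}).
\end{equation}

\emph{Step 2: removing all but $e^{O(A)}$ vectors.} We may assume that $c_1\leq1$. For $0\leq i\leq200$ set $\rho_i=\max\{1,\lfloor c_1n^{1-i/200}\rfloor\}$, so that $\rho_{200}=1$. Choose $C_3\geq2$ such that $\log|\HH_0|\leq C_3A\rho_0$. Set $r_0=e^{-100C_3A}$ and $r_{i+1}=r_i^3/4$. We construct points $u^{(i+1)}\in\BB(u^{(i)},r_i)$ such that the sets
$$\GG_i=\{h\in\HH_i\mid|\nabla F_h(u^{(i)})|\leq2r_i\}$$
satisfy $\log|\GG_i|\leq C_3A\rho_i$. For $i=0$ this holds by the choice of $C_3$.

Suppose that $u^{(i)}$ has been found. It is within $\eta$ of the origin. If $h\in\GG_i$ is $\rho_i$-regular, then the real or the imaginary part of $\nabla^3F_h(u^{(i)})$ is therefore $(\rho_i,\eta)$-spread. We have $n^{Cn}/\eta\leq r_i^{-1/4}$. So by Lemma~\ref{lem:ball} the relative measure of $\{|\nabla F_h|\leq r_i^3\}$ in $\BB(u^{(i)},r_i)$ is at most
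$$r_i^{\rho_i/16}\leq e^{-6C_3A\rho_i}<\frac1{3|\GG_i|}.$$
For $h\in\HH_i\setminus\GG_i$ we have $|\nabla F_h|>r_i$ on this ball. Hence we can choose $u^{(i+1)}$ so that $|\nabla F_h(u^{(i+1)})|>r_i^3$ for every $\rho_i$-regular $h\in\HH_i$. A difference $h$ of two elements of $\GG_{i+1}$ lies in $\HH_i$ and has $|\nabla F_h(u^{(i+1)})|\leq4r_{i+1}=r_i^3$, so it is not $\rho_i$-regular. Lemma~\ref{lem:count} gives
$$\log|\GG_{i+1}|\leq A\rho_in^{-1/200}\leq2A\rho_{i+1},$$
which completes the induction.

\emph{Step 3: removing the rest.} Set $r_*=r_{200}$. We have $|\GG_{200}|\leq e^{C_3A}$. Let $h\in\GG_{200}$ be nonzero. By \eqref{eq:third} the real or the imaginary part of some third partial derivative of $F_h$ has absolute value at least $e^{-2A}$ at $u^{(200)}$. Apply Lemma~\ref{lem:crude}, with $2$ in place of $D$, to the corresponding part of a first partial derivative. The relative measure of $\{|\nabla F_h|\leq r_*^3\}$ in $\BB(u^{(200)},r_*)$ is at most $16n(2r_*e^{2A})^{1/2}<e^{-C_3A}/3$. As before, we find a $u$ in this ball with $|\nabla F_h(u)|>r_*^3$ for all nonzero $h\in\HH_{200}$. The number of rounds was bounded, so $r_*^3\geq e^{-CA}=K^{-CN/n}$.

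Set $w=w(u)$. Then $\sum_i|w_i|\leq e^{-20\Delta}$, and the differential of the map $u\mapsto w(u)$ has norm at most $1$. The chain rule gives \eqref{eq:dio} for all nonzero $h\in\HH(K)$ with $\sum_xh_x=0$. If $\sum_xh_x\neq0$, then the first coordinate of the vector in \eqref{eq:dio} has absolute value at least $|\gamma_1|-O(NHe^{-20\Delta})\geq1/3$.
\end{proof}

\section{The least periodicity and transference}

\begin{notn} Let $\T=\R/\Z$, and let $\|y\|$ be the distance of $y\in\T^X$ from $0$ in the maximum norm. For $v=(v_0,w)\in\C\times\C^n$ set $L_x(v)=v_0+\langle w,x\rangle$.
\end{notn}

\begin{lemma}\label{lem:transfer} There is a constant $C_0$ with the following property. Let $\Lambda:\R^p\to\R^X$ be a linear map whose adjoint satisfies $|\Lambda^*h|\geq t$ for every nonzero $h\in\HH(C_0q)$. Then for every $y\in\T^X$ there is a $\delta\in\R^p$ with $|\delta|\leq C_0p/t$ and $\|y-\Lambda\delta\|\leq1/(4q)$.
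\end{lemma}

\begin{proof} By \cite{In} there is a smooth $g_0$, supported in $[-1/8,1/8]$ and of $L^2$-norm one, with $\widehat g_0(s)=O(e^{-\sqrt{|s|}})$. Regard $g(y)=q^{1/2}g_0(qy)$ as a function on $\T$. Then
$$\sum_ss^2|\widehat g(s)|^2=O(q^2),\qquad\sum_{|s|>qn^3}|\widehat g(s)|^2=O(e^{-n^{3/2}}).$$
Write $G(y)=\prod_xg(y_x)$ as $G_1+G_2$, where $G_1$ is the part of the Fourier series with frequencies in $\HH(C_0q/2)$. By Markov's inequality and a union bound over $x$ we have $\int|G_2|^2\leq0.01$ if $C_0$ is large.

Take a probability density on $\R$ with finite variance and compactly supported Fourier transform. A product of $p$ rescaled copies gives a probability measure $\mathfrak m$ on $\R^p$ whose Fourier transform vanishes at distance at least $t$ from the origin, and which gives mass at most $0.01$ to $\{|\delta|>R_0\}$, for some $R_0=O(p/t)$. By hypothesis the characters occurring in $G_1$ pull back under $\Lambda$ to orthonormal functions. So
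$$\int|G_1(y-\Lambda\delta)|^2\,d\mathfrak m(\delta)=\int|G_1|^2\geq0.99\qquad(\forall y\in\T^X).$$
Let $\mathcal A$ be the set of $y$ such that $\|y-\Lambda\delta\|\leq1/(8q)$ for some $|\delta|\leq R_0$. For $y\notin\mathcal A$ we get
$$0.99\leq2\int_{|\delta|>R_0}|G(y-\Lambda\delta)|^2\,d\mathfrak m(\delta)+2\int|G_2(y-\Lambda\delta)|^2\,d\mathfrak m(\delta).$$
The mean of the right side over $\T^X$ is at most $0.04$. Thus $\mathcal A$ has measure greater than $1/2$, and $\mathcal A+\mathcal A=\T^X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}] In (i) we may assume that $n$ is large. Indeed a function of fewer variables can be extended by dummy variables, and setting these to $1$ only changes the threshold. Apply Theorem~\ref{thm:dio} with $K=C_0q$ to $\log(1+z)$. Let $t$ be the right side of \eqref{eq:dio}, and set $v=(0,w)$. Define a real linear map by
\begin{equation}\label{eq:lambda}
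\Lambda_v:\C^{n+1}\to\R^X,\qquad(\Lambda_v\delta)_x=\im\frac{L_x(\delta)}{1+L_x(v)}.
\end{equation}
Then $|\Lambda_v^*h|$ is the left side of \eqref{eq:dio}. For $|\delta|=O(n/t)$ and $\ell\geq Cqn^3t^{-2}$ Taylor's formula gives
$$\frac\ell{2\pi}\arg\Big(1+L_x\Big(v+\frac{2\pi\delta}\ell\Big)\Big)=\frac\ell{2\pi}\arg(1+L_x(v))+(\Lambda_v\delta)_x+O\Big(\frac{n|\delta|^2}\ell\Big),$$
and the error is less than $1/(4q)$. Given $f$, Lemma~\ref{lem:transfer} provides such a $\delta$ for which the sum of the two main terms is within $1/(4q)$ of $(f(x)+1/2)/q$ modulo $1$, for every $x$. So the affine form $1+L_x(v+2\pi\delta/\ell)$ realises $f$. Since $Cqn^3t^{-2}\leq q^{O(N/n)}$, this proves (i).

For (ii) note that the boundaries of the sectors lie on at most $q\ell$ lines. Their preimages under the maps $(w,b)\mapsto b+\langle w,x\rangle$ are at most $q\ell N$ hyperplanes in $\R^{2n+2}$. These cut the space into at most $(q\ell N)^{2n+2}$ open regions. Realising $f$ is an open condition, and the realised function is constant on each region. So at most $(q\ell N)^{2n+3}$ functions are realised with periodicity at most $\ell$. For $\ell\leq q^{(1/2-\varepsilon)N/n}$ and large $n$ this is at most $q^{(1-\varepsilon)N}$.
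\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}] Repeat the proof of Theorem~\ref{thm:free}(i) with $k=2$, with $4q$ in place of $q$, and with $\Psi(z)=\sin(\pi/4+z)$. Now $\delta\in\R^{n+1}$ and $(\Lambda\delta)_x=\Psi'(L_x(v))L_x(\delta)$. We obtain real $w,b$ such that $\ell\sin(b+\langle w,x\rangle)$ is within $\pi/(4q)$ of $\arcsin f(x)$ modulo $2\pi$, for every $x$. This proves the inequality with more than $1/(5q)$ to spare. For the last claim take $\ell=\lceil q^{C2^n/n}\rceil$, reduce $b$ and the $w_i$ modulo $2\pi$, and round them with error at most $1/(5(n+1)q\ell)$.
\end{proof}

\section{Fixed weights and random translates}

\begin{notn} In this section $0<\varepsilon\leq1/25$ is fixed. Constants may depend on $k$ and $\varepsilon$, and $n$ is large in terms of both. Set $K=q^3n^2$. Fix a smooth probability density $\varpi_1$ on $\C$ supported in the open unit disc, and set $\varpi_r(\beta)=r^{-2}\varpi_1(\beta/r)$. We write $d\beta$ for the planar measure.
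\end{notn}

\begin{lemma}\label{lem:minorant} There is a real trigonometric polynomial $G$ on $\T^X$, of degree at most $K$ in each variable, such that $\int G=1$, $\int G^2\leq q^{(1+6\varepsilon)N}$, and $G(y)\leq0$ whenever $\|y\|\geq(1-\varepsilon)/(2q)$.
\end{lemma}

\begin{proof} Let $\kappa$ be the probability density on $\T$ proportional to $\cos^{2\lfloor K/2\rfloor}(\pi y)$. Its mass on $\|y\|\geq\varepsilon/(8q)$ is at most $(K+1)e^{-cqn^2}\leq N^{-2}$. Let $g_1$ be the convolution of $\kappa$ with the uniform density on $\|y\|\leq(1-3\varepsilon)/(2q)$. Let $g_2$ be twice the convolution of $\kappa$ with the characteristic function of $\|y\|\geq(1-2\varepsilon)/(2q)$. Then $0\leq g_1\leq q/(1-3\varepsilon)$ and $0\leq g_2\leq2$. Moreover $\int g_1g_2\leq4N^{-2}$, and $g_2\geq1$ on $\|y\|\geq(1-\varepsilon)/(2q)$. So the polynomial
$$\Big(1-\sum_xg_2(y_x)\Big)\prod_xg_1(y_x)$$
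has the required sign, and its integral is at least $1/2$. Let $G$ be its normalisation. Then $\int G^2\leq16N^2(q/(1-3\varepsilon))^N$, and $(1-3\varepsilon)^{-1}\leq2^{5\varepsilon}$.
\end{proof}

The following bound controls all periodicities by one quantity.

\begin{lemma}\label{lem:osc} Let $r\leq1$. Let $\psi$ be a nonzero rational function with at most $2N$ zeros and poles in $\C$, counted with multiplicity, and with no pole in the disc $|\beta|\leq r$. Let $\phi$ be a primitive of $\psi$ on this disc, and set $I=\int_{|\beta|\leq r}|\psi|^{\varepsilon-2}\,d\beta$. Then for every $\ell\geq1$
$$\Big|\int e^{i\ell\im\phi(\beta)}\varpi_r(\beta)\,d\beta\Big|^2\leq CN^Cr^{-4}(1+I)\,\ell^{3\varepsilon-2}.$$
\end{lemma}

\begin{proof} Define $\mathfrak d(\beta)\geq0$ by $\mathfrak d^{-2}=r^{-2}+\sum_z|\beta-z|^{-2}$, where $z$ runs over the zeros and poles of $\psi$. Let $\partial=\partial/\partial\beta$. Away from these points each of the functions $g=\psi^{-1}$, $|\psi|^2$, $\mathfrak d^2$ satisfies $|\partial^jg|\leq C(j)N^j|g|\mathfrak d^{-j}$, by the product rule. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty)$. Set $\chi=\chi_0(\ell^{2-2\varepsilon}|\psi|^2\mathfrak d^2)$. Then $|\partial^j(\chi\varpi_r)|\leq C(j)N^jr^{-2}\mathfrak d^{-j}$. We have
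$$\partial e^{i\ell\im\phi}=\tfrac12\ell\psi e^{i\ell\im\phi},$$
and $\ell|\psi|\mathfrak d\geq\ell^\varepsilon$ on the support of $\chi\varpi_r$. Integrating by parts $\lceil1/\varepsilon\rceil$ times shows that the integral with $\chi\varpi_r$ in place of $\varpi_r$ is $O(N^C\ell^{-1})$.

The remaining part is at most $Cr^{-2}$ times the area of the set
$$E=\{\beta\mid|\beta|\leq r,\ |\psi(\beta)|\mathfrak d(\beta)\leq2\ell^{\varepsilon-1}\}.$$
Set $s=(I\ell^{3\varepsilon-2})^{1/4}$. We may assume that $s\leq1$, as otherwise the lemma is trivial. The part of $E$ where $\mathfrak d\leq s$ is covered by $2N+1$ discs of radius $s\sqrt{2N+1}$. On the rest of $E$ we have $|\psi|\leq2\ell^{\varepsilon-1}/s$, so its area is at most $I(2\ell^{\varepsilon-1}/s)^{2-\varepsilon}\leq4s^2$. Thus $E$ has area $O(N^2s^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}] For fixed $w$ the realised function is constant on each of the regions cut out by at most $q\ell N$ lines in the $b$-plane. So $\ell$-universality forces $(q\ell N)^2\geq q^N$, which is the lower bound. As $\varepsilon$ is arbitrary, it remains to find a $w$ which is $\ell$-universal for every integer
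\begin{equation}\label{eq:range}
\ell\geq q^{(1/2+6\varepsilon)N}.
\end{equation}

\emph{Step 1: a polydisc of parameters.} Let $n_1$ be the least integer with $\varepsilon k^{n_1}\geq7$. Set $X'=X\times\mu_k^{n_1}$, $n'=n+n_1$ and $N'=|X'|$. Apply Theorem~\ref{thm:dio} to $X'$ and to the two series $\log(1+z)$ and $(1+z)^{-1}$. Let $v^*\in\C^{n'+1}$ be the resulting vector with a zero coordinate prefixed, and let $t=K^{-CN'/n'}$ be the resulting bound. Since $(\log K)/n=o(\log q)$ uniformly in $q$, we have $t^{-17}\leq q^{\varepsilon N}$. On the other hand $1/t$ exceeds any fixed power of $KN'$ for large $n$.

Let $\mathcal D$ be the polydisc of radius $t^2$ about $v^*$. For either series $\Psi$ and any nonzero $h\in\Z^{X'}$ with entries in $[-K,K]$, the gradient of
\begin{equation}\label{eq:sum}
v\longmapsto\sum_{x\in X'}h_x\Psi(L_x(v))
\end{equation}
has length at least $t$ at $v^*$. It varies by at most $t^{3/2}$ on the polydisc of radius $2t^2$ about $v^*$.

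For $v=(v_0,w,w')\in\C\times\C^n\times\C^{n_1}$, $x'\in\mu_k^{n_1}$ and $|\beta|\leq t^2$ set
$$\Theta_{x'}(\beta,v)=\Big(\frac1{2\pi}\arg\big(1+\beta+L_{(x,x')}(v)\big)\Big)_{x\in X}.$$
This is the vector of normalised arguments for the neuron with weight vector $w$ and threshold $1+\beta+v_0+\langle w',x'\rangle$. So the extra variables provide $k^{n_1}$ discs of thresholds for the same $w$.

\emph{Step 2: each disc covers most of the torus.} Let $G$ be as in Lemma~\ref{lem:minorant}. For a nonzero frequency $h$ of $G$ set
$$\psi_{h,x'}(\beta,v)=\sum_{x\in X}\frac{h_x}{1+\beta+L_{(x,x')}(v)},\qquad I_{h,x'}(v)=\int_{|\beta|\leq t^2}|\psi_{h,x'}(\beta,v)|^{\varepsilon-2}\,d\beta.$$
Up to shifting $v_0$ by $\beta$, the function $\psi_{h,x'}$ has the form \eqref{eq:sum}. Choose the coordinate of $v$ in which its derivative at $(0,v^*)$ is largest. Fix $\beta$ and the other coordinates of $v\in\mathcal D$. The derivative in the chosen coordinate then differs from that value by less than half of its modulus. So $\psi_{h,x'}$ is injective in this coordinate, with derivative of modulus at least $t^2$. A change of variables shows that the mean of $I_{h,x'}$ over $\mathcal D$ is $O(t^{-8})$. Hence there is a set $\mathcal V\subseteq\mathcal D$ of relative measure at least $1/2$, independent of $\ell$, on which
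$$\sum_{x'}\sum_{h\neq0}|\widehat G(h)|^2\big(1+I_{h,x'}(v)\big)\leq Ct^{-8}q^{(1+6\varepsilon)N}.$$

Now fix $v\in\mathcal V$ and $\ell$ as in \eqref{eq:range}. For $y\in\T^X$ set
$$Z_{x'}(y)=\int G\big(y-\ell\Theta_{x'}(\beta,v)\big)\varpi_{t^2}(\beta)\,d\beta.$$
Parseval's identity and Lemma~\ref{lem:osc} give
$$\int|Z_{x'}-1|^2\leq t^{-17}q^{(1+6\varepsilon)N}\ell^{3\varepsilon-2}\leq q^{(1+7\varepsilon)N}\ell^{3\varepsilon-2}\leq\ell^{-\varepsilon}.$$
So the complement of $\mathcal S_{x'}=\{Z_{x'}>0\}$ has measure at most $\ell^{-\varepsilon}$. For every $y\in\mathcal S_{x'}$ there is a $\beta$ with $|\beta|\leq t^2$ and
\begin{equation}\label{eq:hit}
\|y-\ell\Theta_{x'}(\beta,v)\|<\frac{1-\varepsilon}{2q}.
\end{equation}

\emph{Step 3: translating the sets $\mathcal S_{x'}$.} Keep $v$ and $\ell$ fixed. For $f:X\to\Z/q\Z$ let $y_f=((f(x)+1/2)/q)_x\in\T^X$. Call a point $(\zeta_{x'})_{x'}$ of $\T^{X'}$, where $\zeta_{x'}\in\T^X$, deficient if there is an $f$ such that $y_f-\zeta_{x'}\notin\mathcal S_{x'}$ for all $x'$. The deficient points have measure at most $q^N\ell^{-7}$.

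Identify $\C^{n'+1}$ with $\R^p$, where $p=2n'+2$, and define $\Lambda_v:\R^p\to\R^{X'}$ as in \eqref{eq:lambda}. For $\delta$ in the cube $\mathcal Q=[-1/t,1/t]^p$ and $|\beta|\leq t^2$ we have, in every coordinate,
$$\ell\Theta_{x'}\Big(\beta,v+\frac{2\pi\delta}\ell\Big)=\ell\Theta_{x'}(\beta,v)+(\Lambda_v\delta)_{x'}+O\Big(nt+\frac{n^2}{t^2\ell}\Big),$$
and the error is at most $\varepsilon/(4q)$. Say that a point of $\C^{n'+1}$ fails if its component $w$ is not $\ell$-universal. Suppose that $\Lambda_v\delta$ is within $\varepsilon/(4q)$ of a point which is not deficient. By \eqref{eq:hit}, for every $f$ there are then $x'$ and $\beta$ for which the left side above is at distance less than $1/(2q)$ from $y_f$. So $v+2\pi\delta/\ell$ does not fail.

Divide $\T^{X'}$ into cubes of side $1/K_1$, where $K_1=\lceil4q/\varepsilon\rceil$. For $\delta\in\mathcal Q$ failure is only possible if $\Lambda_v\delta$ lies in a cube consisting of deficient points. There are at most $K_1^{N'}q^N\ell^{-7}$ such cubes. Let $\mathfrak m$ be the product of $p$ Fej\'er densities with Fourier transform supported in $[-t/(4n),t/(4n)]$. Its density is at least $(t/(8n))^p$ on $\mathcal Q$. By Step~1 we have $|\Lambda_v^*h|\geq t/2$ for all nonzero integer vectors $h$ with entries in $[-K,K]$. So the image of $\mathfrak m$ in $\T^{X'}$ agrees with the Haar measure on trigonometric polynomials of degree at most $K$ in each variable.

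The characteristic function of an interval of length $1/K_1$ is majorised by Selberg's polynomial of degree $K$, whose mean is $1/K_1+1/(K+1)$; see \cite[Chapter~1]{Mo}. Taking products, we see that the $\delta\in\mathcal Q$ for which $v+2\pi\delta/\ell$ fails have $\mathfrak m$-measure at most
$$(1+K_1/K)^{N'}q^N\ell^{-7}\leq q^{2N}\ell^{-7}\leq\ell^{-3}.$$
Their Lebesgue measure is therefore at most $(8n/t)^p\ell^{-3}$.

\emph{Step 4: summing over $\ell$.} Tile $\R^p$ by cubes of side $2\pi/(t\ell)$. A tile containing a point $v\in\mathcal V$ lies in $v+2\pi\mathcal Q/\ell$. By Step~3 the proportion of its points which fail is at most $(8n)^p\ell^{-3}$. All these tiles lie in the polydisc of radius $2t^2$ about $v^*$. So the points of $\mathcal V$ which fail for $\ell$ have relative measure at most $(16n)^p\ell^{-3}\leq\ell^{-2}$ in $\mathcal D$. The sum of $\ell^{-2}$ over the range \eqref{eq:range} is less than $1/2$. Hence some point of $\mathcal V$ fails for no such $\ell$, and its component $w$ is the required weight vector.
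\end{proof}

\begin{thebibliography}{99}
\bibitem{A91} I.~N.~Aizenberg, \emph{A universal logic element over the complex field}, Cybernetics and Systems Analysis \textbf{27} (1991), 467--473.
\bibitem{A09} I.~N.~Aizenberg, \emph{A multi-valued neuron with a periodic activation function}, Proceedings of the International Joint Conference on Computational Intelligence, SciTePress, 2009.
\bibitem{ABRS} M.~Aka, E.~Breuillard, L.~Rosenzweig and N.~de Saxc\'e, \emph{Diophantine approximation on matrices and Lie groups}, Geom. Funct. Anal. \textbf{28} (2018), 1--57.
\bibitem{BBB} V.~Beresnevich, V.~Bernik and N.~Budarina, \emph{Systems of small linear forms and Diophantine approximation on manifolds}, arXiv:1707.00371.
\bibitem{BP} V.~Bovdi and A.~P\'al, \emph{Proofs of strong forms of the Bovdi--Geche universality conjecture and a complex analogue}, arXiv:2610.35645.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973), 345--356.
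\bibitem{CWW} Z.~Cheng, L.-L.~Wang and Z.~Wang, \emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity}, arXiv:2609.35628.
\bibitem{In} A.~E.~Ingham, \emph{A note on Fourier transforms}, J. London Math. Soc. \textbf{9} (1934), 29--32.
\bibitem{Ke} O.~D.~Kellogg, \emph{On bounded polynomials in several variables}, Math. Z. \textbf{27} (1928), 55--64.
\bibitem{KM} D.~Kleinbock and G.~A.~Margulis, \emph{Flows on homogeneous spaces and Diophantine approximation on manifolds}, Ann. of Math. \textbf{148} (1998), 339--360.
\bibitem{La} A.~Lampert, \emph{Slice rank and analytic rank for trilinear forms}, arXiv:2404.19704.
\bibitem{Mo} H.~L.~Montgomery, \emph{Ten lectures on the interface between analytic number theory and harmonic analysis}, CBMS Regional Conference Series \textbf{84}, Amer. Math. Soc., 1994.
\bibitem{Ro} C.~A.~Rogers, \emph{A note on coverings}, Mathematika \textbf{4} (1957), 1--6.
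\bibitem{Sh} C.~E.~Shannon, \emph{The synthesis of two-terminal switching circuits}, Bell System Tech. J. \textbf{28} (1949), 59--98.
\bibitem{Ya} D.~Yarotsky, \emph{Elementary superexpressive activations}, Proceedings of the 38th International Conference on Machine Learning, PMLR \textbf{139} (2021), 11932--11940.
\end{thebibliography}
\end{document}
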